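# Limits of steering beyond the friction peak in semilinear single-track vehicle models with distributed tire friction dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano, Aamo, Krstić, Åslund and Frisk locally stabilize small equilibria of an all-wheel-steering vehicle whose tires obey semilinear transport equations. This paper asks how large the crosswind and the target yaw rate can become before no steering law works. Friction coefficients are bounded and even, and steering is unrestricted in amplitude and rate. Convergence of the rigid-body state requires the force demanded of each axle to be at most the peak of a *convexified* tire characteristic. When both inequalities are strict, a switching feedback achieves convergence from every initial condition. This threshold can exceed the peak of the steady-state characteristic, and then covers targets at which the vehicle has no equilibrium. For nonincreasing log-concave contact pressures, including exponential ones, the ratio of the two peaks is at most $1.139\ldots$. If the target need only be held on average and the carcass is rigid, the corresponding ratio is at most $19/16$. Explicit friction laws show that neither constant can be lowered.

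*Keywords:* Vehicle dynamics; distributed friction models; hyperbolic ODE-PDE systems; fundamental limitations; optimal periodic control

## 1 Introduction

The largest force that a tire can transmit limits both the curvature a vehicle can follow and the wind it can resist. This force is usually read from the peak of the steady-state force-slip characteristic. Even controllers built on dynamic friction models take that peak as their reference (Yi et al., 2003). In a distributed model, however, the force depends on the recent history of the slip (Canudas-de-Wit et al., 2003; Romano et al., 2026d), and a constant slip need not be the best one.

Single-track vehicles with such tires were formulated as semilinear ODE-PDE systems by Romano et al. (2026c). For a vehicle with all-wheel steering in a constant wind, Romano et al. (2026a) used the passivity of the tires to obtain exponential stabilization. With nonlinear friction, their theorems require both the target equilibrium and the initial error to be small. They name less conservative conditions and global guarantees as directions for further work. The singular perturbation results of Romano et al. (2026b) are also local and concern equilibria. Neither paper determines which targets are beyond the reach of every controller.

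Whether oscillating inputs outperform constant ones is a classical question. The distinction between steady, relaxed steady and periodic operation goes back to Bailey and Horn (1971) and Gilbert (1977). More recent work treats growth processes (Calvez and Gabriel, 2012) and the gain of entrainment, for which the mean input is fixed (Sadeghi et al., 2019; Katz et al., 2023). Those results concern finite-dimensional systems and do not give the size of the gain for a rolling contact.

The present paper proves three statements for the model of Romano et al. (2026a), with bounded, even friction coefficients and no steering limits.

1. **An exact threshold.** Apart from the case of equality, the targets to which the rigid-body state can converge are characterized by an explicit convexification. This holds for every pressure profile and carcass flexibility. Below the threshold, one feedback works from all initial conditions.
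2. **Sharp constants.** For nonincreasing log-concave pressures, the threshold is at most $1.139\ldots$ times the steady-state peak. For holding the target on average with a rigid carcass, the factor is $19/16$. Both constants are approached by models that satisfy the assumptions of Romano et al. (2026a). For carcass flexibility $\psi>0$, the second factor is at most $(19+\psi)/16$, which is not claimed to be sharp.
3. **Ordinary friction laws.** For exponential pressures, every unregularized exponential Stribeck law without a viscous term gives a strict gain on some interval of vehicle speeds.

The necessary condition is proved by averaging against a weight built from the unknown steering signal. The constant $19/16$ comes from interpreting frictional relaxation as random resetting of the contact patch. The comparison of random with periodic resets is borrowed from replacement theory (Barlow and Proschan, 1965). The feedback combines three standard tools: chattering (Warga, 1972), reduction of input memory (Artstein, 1982) and nested saturations (Teel, 1992).

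Section 2 recalls the model and derives a memory formula for the tire force. Section 3 proves the results, Section 4 evaluates them on examples, and Section 5 lists what remains open.

### Notation

The convex hull of a set is denoted by $\operatorname{conv}$, and $\operatorname{sat}_s(y)\triangleq\max\{-s,\min\{y,s\}\}$. The state space is $\mathcal X\triangleq\mathbb R^2\times L^2((0,1);\mathbb R^2)$. A *signal* is a measurable, locally bounded function of time. Initial condition is abbreviated IC.

## 2 Model description and preliminaries

Section 2.1 states the equations and normalizes them. Section 2.2 gives the assumptions and two lemmas, and defines the three force limits to be compared.

### 2.1 Model description

#### 2.1.1 Lateral vehicle dynamics

Let $X=[v_y\;r]^{\mathrm T}$ collect the lateral velocity and the yaw rate, and let $U=[\delta_1\;\delta_2]^{\mathrm T}$ collect the steering angles. The model of Romano et al. (2026a) is

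$$\dot X=A_1X+G_1F_y+b,\qquad F_{yi}=F_{zi}\sigma_i\int_0^1p_iz_i\,d\xi,\tag{1}$$

$$\begin{aligned}\partial_tz_i+\frac{v_x}{L_i}\partial_\xi z_i={}&2\phi_iv_i-\theta\frac{\sigma_i|v_i|_\varepsilon}{\mu_i(v_i)}\Big(z_i-\psi_i\int_0^1p_iz_i\,d\xi\Big)\\&+\frac{v_x\psi_i}{L_i}\Big(p_i(1)z_i(1,t)-\int_0^1p_i'z_i\,d\xi\Big),\end{aligned}\tag{2}$$

with $z_i(0,t)=0$ for $i\in\{1,2\}$. The slip velocities are $v=A_2X-v_xU$, and

$$A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\quad G_1=-\begin{bmatrix}1/m&1/m\\l_1/I_z&-l_2/I_z\end{bmatrix},\quad b=F_{\rm w}\begin{bmatrix}1/m\\l_{\rm w}/I_z\end{bmatrix}.$$

Here $z_i$ is the bristle deflection, $p_i$ the pressure profile and $\mu_i$ the friction coefficient. The carcass parameters satisfy $\psi_i\in[0,1)$ and $\phi_i=1-\psi_i$, and the carcass is *rigid* if $\psi_i=0$. The constant wind force $F_{\rm w}$ acts at the offset $l_{\rm w}$. The constants $v_x,m,I_z,l_i,L_i,F_{zi},\sigma_i,\theta$ are positive, and $|v|_\varepsilon=\sqrt{v^2+\varepsilon}$ with $\varepsilon\ge0$.

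For a target $X^\star=[v_y^\star\;r^\star]^{\mathrm T}$, equation (1) becomes

$$\dot X=A_1(X-X^\star)+G_1(F_y-F_y^\star),\tag{3}$$

where

$$F_{y1}^\star=\frac{(l_2+l_{\rm w})F_{\rm w}-l_2mv_xr^\star}{l_1+l_2},\qquad F_{y2}^\star=\frac{(l_1-l_{\rm w})F_{\rm w}-l_1mv_xr^\star}{l_1+l_2}.\tag{4}$$

The *demand* on axle $i$ is $c_i\triangleq\theta F_{yi}^\star/(2F_{zi})$. It is linear in $(F_{\rm w},r^\star)$.

A trajectory *regulates* $X^\star$ if $X(t)\to X^\star$. It *holds $X^\star$ on average* if $X$ is bounded and $T^{-1}\int_0^TX\,dt\to X^\star$. Stabilization of an equilibrium implies the first property, and the first implies the second.

#### 2.1.2 Normalized representation

Any pair of slip signals is produced by the steering $U=(A_2X-v)/v_x$. The slips may therefore be taken as the inputs, and the two tires may be studied separately.

Fix an axle and drop its index. Measure time in units of $L/v_x$, replace $z$ by $\theta\sigma z/2$, and put $\rho\triangleq\theta\sigma L/v_x$. Then (2) reads

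$$\partial_tz+\partial_\xi z=\phi u-k(z-\psi F)+\psi J,\qquad z(0,t)=0,\tag{5}$$

where

$$F\triangleq\int_0^1pz\,d\xi=\frac{\theta F_y}{2F_z},\qquad J\triangleq p(1)z(1,t)-\int_0^1p'z\,d\xi.$$

The pair $(u,k)$ ranges over the curve

$$\mathcal G\triangleq\big\{\big(\rho v,\ \rho|v|_\varepsilon/\mu(v)\big):v\in\mathbb R\big\}.$$

A signal $(u,k)$ with values in $\mathcal C\triangleq\operatorname{conv}\mathcal G$ is called a *relaxed input*. Actual inputs take values in $\mathcal G$.

Solutions are understood along characteristics, and for continuous inputs they are the usual mild solutions. For a given relaxed input, (5) is linear. With $\chi\triangleq\psi/\phi$, the variable $\zeta=z+\chi F$ satisfies

$$\partial_t\zeta+\partial_\xi\zeta+k\zeta=u+\chi kF,\qquad\zeta(0,t)=\chi F,\qquad F=\phi\int_0^1p\zeta\,d\xi.$$

This reduces to a linear Volterra equation for $F$ with a locally bounded kernel. Every $L^2$ initial condition therefore gives a unique global solution.

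### 2.2 Assumptions and preliminaries

The first assumption is in force throughout. The second is used only in Sections 3.3 and 4.

**Assumption 2.1 (Bounded friction).** On each axle, $\mu$ is continuous and even, with $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$. The pressure $p\in C^1([0,1])$ is nonnegative and has unit integral.

**Assumption 2.2 (Log-concave pressure).** On $(0,1)$, $p$ is positive and $\log p$ is concave.

The exponential profiles $p(\xi)=ae^{-a\xi}/(1-e^{-a})$ of Romano et al. (2026a) satisfy Assumption 2.2, as do the uniform and parabolic ones. By Assumption 2.1, $\mathcal C$ is symmetric under $u\mapsto-u$, and $|u|\le\mu_{\max}k$ on $\mathcal C$.

Extend $p$ by zero beyond $1$, and define

$$P(\tau)\triangleq\int_\tau^\infty p\,d\xi,\qquad g(k)\triangleq\int_0^1P(\tau)e^{-k\tau}d\tau.$$

The function $g$ is decreasing, and $kg(k)=1-\int_0^1pe^{-k\xi}d\xi$ increases to $1$. For $t\ge1$, set

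$$e_t(\tau)\triangleq\exp\Big(-\int_{t-\tau}^tk\,ds\Big),\qquad S_t\triangleq Pe_t,\qquad F_0(t)\triangleq\int_0^1S_t(\tau)u(t-\tau)\,d\tau.$$

Since $S_t$ decreases from $1$ to $0$, the function $-S_t'$ is a probability density on $[0,1]$.

**Lemma 2.1 (Memory formula).** *For every relaxed input and IC, $F$ is locally absolutely continuous, with*

$$\dot F=\phi(u-kF-J).\tag{6}$$

*For $t\ge1$,*

$$F(t)=\int_0^1S_t(\tau)\,(u-\chi\dot F)(t-\tau)\,d\tau,\tag{7}$$

$$F(t)=\phi F_0(t)+\psi\int_0^1F(t-\tau)\big(-S_t'(\tau)\big)d\tau.\tag{8}$$

*Moreover, $|F_0|\le\mu_{\max}$, the functions $F$, $z$ and $J$ are bounded for $t\ge1$, and*

$$\liminf_{t\to\infty}F_0\le\liminf_{t\to\infty}F\le\limsup_{t\to\infty}F\le\limsup_{t\to\infty}F_0.\tag{9}$$

*Proof.* Testing (5) against $p$ gives (6). Hence (5) can be written as $\partial_tz+\partial_\xi z+kz=u-\chi\dot F$, and for $t\ge1$,

$$z(\xi,t)=\int_0^\xi e_t(\tau)\,(u-\chi\dot F)(t-\tau)\,d\tau.\tag{10}$$

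Integrating against $p$ gives (7). An integration by parts, with $1+\chi=1/\phi$, gives (8).

The bound on $F_0$ follows from $|u|\le\mu_{\max}k$ and $e_t'(\tau)=-k(t-\tau)e_t(\tau)$. By (8),

$$|F(t)|\le\phi\mu_{\max}+\psi\max_{[t-1,t]}|F|,$$

so $F$ is bounded. Taking upper and lower limits in (8) gives (9). Finally, integrating the term $\dot F$ in (10) by parts gives $|z|\le\mu_{\max}+2\chi\sup|F|$, which also bounds $J$. ∎

**Lemma 2.2 (Forgetting and averaging).**

*(i) If two bounded continuous functions on $[0,T)$, $T\le\infty$, satisfy (8) for $t\geq 1$ with the same input, then their difference $\Delta$ obeys $|\Delta(t)|\le\psi^{\lfloor t\rfloor}\sup|\Delta|$.*

*(ii) For a bounded relaxed input on $\mathbb R$, equation (8) has a unique bounded continuous solution on $\mathbb R$, called the permanent response. It is causal, bounded by $\mu_{\max}$, linear in $u$ for fixed $k$, and periodic if the input is periodic.*

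*(iii) Let $(u,k)$ and $(\tilde u,\tilde k)$ be bounded relaxed inputs such that*

$$d(t)\triangleq\max_{0\le\tau\le1}\Big\|\int_{t-\tau}^t(u-\tilde u,\ k-\tilde k)\,ds\Big\|\to0.$$

*Then $F-\tilde F\to0$, whatever the two ICs.*

*Proof.* The last term of (8) is a causal linear contraction with constant $\psi$ and memory $1$. This proves (i) and (ii).

For (iii), put $\Delta=F-\tilde F$ and subtract the two versions of (7):

$$\Delta(t)+\chi\int_0^1S_t\,\dot\Delta(t-\tau)\,d\tau=\int_0^1S_t\,(u-\tilde u)(t-\tau)\,d\tau+\int_0^1(S_t-\tilde S_t)(\tilde u-\chi\dot{\tilde F})(t-\tau)\,d\tau.$$

After an integration by parts, the first term on the right is at most $d(t)$ in modulus. The second is $O(d(t))$ for $t\ge2$, because $|S_t-\tilde S_t|\le d(t)$ and $\dot{\tilde F}$ is bounded by (6). Integrating the left side by parts now gives $|\Delta(t)|\le O(d(t))+\psi\max_{[t-1,t]}|\Delta|$. Since $\Delta$ is bounded, it tends to zero. ∎

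Part (iii) allows relaxed inputs to be realized by switching. Suppose a relaxed input takes values in $\operatorname{conv}\mathcal G_0$, where $\mathcal G_0\subset\mathcal G$ is compact. Choose a locally finite partition of time into intervals whose lengths tend to zero. By Carathéodory's theorem, the mean of the input on each interval is a convex combination of three points of $\mathcal G_0$. Apply those points for the corresponding fractions of the interval. This *switching realization* is an actual input, and it changes the force by $o(1)$.

A constant input has the stationary force $ug(k)$, for every $\psi$. This motivates the *equilibrium*, *regulation* and *mean capacities*

$$C_{\rm e}\triangleq\sup_{\mathcal G}\,ug(k),\qquad C_{\rm r}\triangleq\sup_{\mathcal C}\,ug(k),\qquad C_{\rm m}\triangleq\sup\,\limsup_{T\to\infty}\frac1T\int_0^TF\,dt,\tag{11}$$

where the last supremum is over all actual inputs and ICs. The number $C_{\rm e}$ is the peak of the steady-state characteristic. An equilibrium with rigid-body state $X^\star$ can exist only if $|c_i|\le C_{{\rm e},i}$ on both axles.

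Put $\mu_\infty\triangleq\limsup_{v\to\infty}\mu(v)$. The limit $kg(k)\to1$, the switching realization and (9) give

$$\mu_\infty\le C_{\rm e}\le C_{\rm r}\le C_{\rm m}\le\mu_{\max}.\tag{12}$$

## 3 Limits of steering control

Sections 3.1 and 3.2 show that $C_{\rm r}$ and $C_{\rm m}$ are the thresholds for the two control objectives. Section 3.3 compares them with $C_{\rm e}$.

### 3.1 Necessary conditions

Consider any trajectory that regulates $X^\star$. Its steering need not be bounded, periodic or generated by a feedback. Since $G_1$ is invertible, integrating (3) shows that on each axle

$$\int_t^{t+s}(F-c)\,dt'\to0\quad\text{as }t\to\infty,\qquad\text{for every }s>0.\tag{13}$$

The aim is to prove $|c|\le C_{\rm r}$. By symmetry and (12), it suffices to treat $c>\mu_\infty$.

#### Step 1: convergence of the force

Choose $\mu_\infty<c'<c''<c$. There is a constant $K_0$ such that $u\le c'k+K_0$ on $\mathcal G$. By (6) and the bound on $J$, there is $K_1>0$ such that

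$$\dot F\le K_1-\phi(c''-c')k\qquad\text{for a.e. }t\ge1\text{ with }F(t)\ge c''.\tag{14}$$

In particular, $\max\{F,c''\}$ increases at rate at most $K_1$.

Let $0<\eta<c-c''$ and $s=\eta/(2K_1)$. If $F(t)\le c-\eta$, then $F\le c-\eta/2$ on $[t,t+s]$. If $F(t)\ge c+\eta$, then $F\ge c+\eta/2$ on $[t-s,t]$. For large $t$, both cases contradict (13). Therefore $F\to c$.

Integrating (14) now bounds the integrals of $k$ over unit intervals. Together with $|u|\le\mu_{\max}k$ and (6), this gives a constant $K$ such that

$$\int_t^{t+1}\big(k+|u|+|\dot F|\big)\,ds\le K,\qquad t\ge1.\tag{15}$$

#### Step 2: choice of a weight

Define

$$\lambda_0\triangleq\limsup_{t\to\infty}\frac1t\int_0^tk\,ds\in[0,K],\qquad W_\lambda(t)\triangleq\exp\Big(\int_0^tk\,ds-\lambda t\Big),\qquad R_\lambda(t)\triangleq\int_t^\infty W_\lambda\,ds.$$

For $\lambda>\lambda_0$, the weight $W_\lambda$ decays exponentially. For every $N\ge2$, there exist $t_0\ge N$ and $\lambda\in(\lambda_0,\lambda_0+1)$ such that

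$$R_\lambda(t_0)\ge N\,W_\lambda(t_0).\tag{16}$$

Indeed, if this failed, monotone convergence would give $R_{\lambda_0}\le NW_{\lambda_0}$ on $[N,\infty)$. Then $\dot R_{\lambda_0}\le-R_{\lambda_0}/N$. Since $k\ge0$, also $W_{\lambda_0}(t)\le e^{\lambda_0}R_{\lambda_0}(t)$. Hence $W_{\lambda_0}(t)=O(e^{-t/N})$, contradicting the definition of $\lambda_0$.

#### Step 3: weighted averaging

With $t_0$ and $\lambda$ as in (16), write $\langle y\rangle\triangleq R_\lambda(t_0)^{-1}\int_{t_0}^\infty W_\lambda y\,dt$. The averages below exist by (15). From $\dot W_\lambda=(k-\lambda)W_\lambda$,

$$\langle k\rangle=\lambda-W_\lambda(t_0)/R_\lambda(t_0)\le\lambda.\tag{17}$$

Let $\eta_N\triangleq\sup_{t\ge N}|F-c|$, which tends to zero by Step 1. Integrating $W_\lambda\frac{d}{dt}(F-c)$ by parts gives the second of the bounds

$$|\langle F\rangle-c|\le\eta_N,\qquad|\langle\dot F\rangle|\le\eta_N(1/N+2\lambda).\tag{18}$$

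The weight turns (7) into a convolution, because

$$W_\lambda(t)S_t(\tau)=P(\tau)e^{-\lambda\tau}W_\lambda(t-\tau).$$

Averaging (7) therefore yields

$$\big|\langle F\rangle-g(\lambda)\langle u-\chi\dot F\rangle\big|\le e^\lambda(1+\chi)K/N.\tag{19}$$

The error comes from the interval $[t_0-1,t_0]$, on which $W_\lambda\le e^\lambda W_\lambda(t_0)$. It is estimated using (15) and (16).

**Theorem 3.1 (Obstruction).** *Under Assumption 2.1, the following hold for every IC and every steering signal.*

*(i) If the trajectory regulates $X^\star$, then $|c_i|\le C_{{\rm r},i}$ for $i\in\{1,2\}$.*

*(ii) If it holds $X^\star$ on average, then $|c_i|\le C_{{\rm m},i}$ for $i\in\{1,2\}$.*

*Proof.* The point $(\langle u\rangle,\langle k\rangle)$ is an average of points of $\mathcal G$, so it lies in the closure of $\mathcal C$. Since $g$ is decreasing and $\lambda\le K+1$, equations (17)–(19) give, as $N\to\infty$,

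$$c\le g(\lambda)|\langle u\rangle|+o(1)\le g(\langle k\rangle)|\langle u\rangle|+o(1)\le C_{\rm r}+o(1).$$

This proves (i). For (ii), averaging (3) over $[0,T]$ shows that the time average of $F$ tends to $c$. The definition of $C_{\rm m}$ and symmetry complete the proof. ∎

### 3.2 Controller design

Suppose that $|c_i|<C_{{\rm r},i}$ on both axles, or only that $|c_i|<C_{{\rm m},i}$ on both axles. Reversing the sign of the slip leaves $k$ unchanged. The design uses this to vary $u$ while keeping $k(t)$ prescribed, so that each tire behaves as a linear system.

#### Step 1: nominal motion

Each axle has a bounded periodic relaxed input $(\bar u_i,\bar k_i)$ whose permanent response $\Pi_i$ has mean $\bar\Pi_i>|c_i|$. In the first case, take a constant input from the definition of $C_{\rm r}$.

In the second case, take an actual input whose upper mean force exceeds $|c_i|$, and extend its restriction to $[0,T)$ periodically. By Lemma 2.2,

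$$\int_0^T|\Pi_i-F|\,dt\le(\mu_{\max}+\sup|F|)/\phi,$$

so a suitable large $T$ works.

In both cases, all the inputs $(s\bar u_i,\bar k_i)$ with $|s|\le1$ take values in the convex hull of one compact symmetric subset of $\mathcal G$. Put $s_i\triangleq c_i/\bar\Pi_i\in(-1,1)$.

From now on in this subsection, times and forces are in physical units. The force $F_y^\circ\triangleq[s_1\Pi_1\;s_2\Pi_2]^{\mathrm T}$ has mean $F_y^\star$. Let $\mathcal I$ take the zero-mean primitive of each component, and set

$$X^\circ\triangleq X^\star+G_1\mathcal I(F_y^\circ-F_y^\star)+A_1G_1\mathcal I^2(F_y^\circ-F_y^\star).\tag{20}$$

Since $A_1^2=0$, this solves (3) with $F_y=F_y^\circ$. It is bounded and has mean $X^\star$. In the first case, $X^\circ\equiv X^\star$.

#### Step 2: reduction to a sampled system

Let $T$ be a period of the front input, and put $\bar w\triangleq1-|s_1|$. On $[nT,(n+1)T)$, command the relaxed inputs

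$$\big((s_1+w_n)\bar u_1,\ \bar k_1\big),\qquad\big(s_2\bar u_2,\ \bar k_2\big),\qquad|w_n|\le\bar w.\tag{21}$$

Apply their switching realizations, using partitions that contain the instants $nT$.

Let $\pi$ be the permanent response of the front tire to $(\bar u_1\mathbf 1_{[0,T)},\bar k_1)$. By Lemma 2.2, $\pi$ vanishes for $t\le0$, decays exponentially, and satisfies $\sum_{j\in\mathbb Z}\pi(t-jT)=\Pi_1(t)$. In particular, $\int\pi\,dt>0$. The same lemma gives, for every IC and every admissible sequence $(w_n)$,

$$F_{y1}=F_{y1}^\circ+\sum_{j\ge0}w_j\pi(t-jT)+o(1),\qquad F_{y2}=F_{y2}^\circ+o(1).\tag{22}$$

Let $b_1$ be the first column of $G_1$. The following variable accounts for the force still to come from past commands:

$$Y_n\triangleq X(nT)-X^\circ(nT)+\sum_{0\le j<n}w_j\int_{nT}^\infty e^{A_1(nT-t)}b_1\pi(t-jT)\,dt.\tag{23}$$

It is known at time $nT$. Variation of constants and (22) give

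$$Y_{n+1}=e^{A_1T}Y_n+Bw_n+o(1),\qquad B\triangleq\int_0^\infty e^{A_1(T-t)}b_1\pi(t)\,dt.$$

The second component of $B$ is $-(l_1/I_z)\int\pi\,dt\ne0$, so $A_1B$ and $B$ form a basis. In the coordinates defined by $Y_n=(x_n-y_n)TA_1B+y_nB$,

$$x_{n+1}=x_n+y_n+w_n+o(1),\qquad y_{n+1}=y_n+w_n+o(1).\tag{24}$$

#### Step 3: feedback law

Choose

$$w_n=-\operatorname{sat}_{\bar w}\big(y_n+\operatorname{sat}_{\bar w/3}(x_n)\big),\qquad U=(A_2X-v)/v_x,\tag{25}$$

where $v$ is the slip given by the switching realization of (21). This feedback is causal and measures only $X$.

**Theorem 3.2 (Attainment).** *Suppose that Assumption 2.1 holds.*

*(i) If $|c_i|<C_{{\rm r},i}$ on both axles, the feedback (25) regulates $X^\star$ from every IC in $\mathcal X$.*

*(ii) If $|c_i|<C_{{\rm m},i}$ on both axles, it gives $X-X^\circ\to0$ from every IC, and so holds $X^\star$ on average.*

*In both cases the state is bounded, and the slips obey a bound independent of the IC.*

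*Proof.* Considering separately whether the outer saturation in (25) is active shows that

$$|y_n+w_n|\le\max\{|y_n|-\bar w,\ \bar w/3\}.$$

The errors in (24) are eventually at most $\bar w/3$. Hence $|y_n|\le2\bar w/3$ for all large $n$, and the outer saturation is then inactive. Thus

$$x_{n+1}=x_n-\operatorname{sat}_{\bar w/3}(x_n)+o(1),\qquad y_{n+1}=-\operatorname{sat}_{\bar w/3}(x_n)+o(1).$$

It follows that $x_n$, $y_n$ and $w_n$ tend to zero. The sums in (22) and (23) then tend to zero, because $\pi$ decays exponentially. So $X-X^\circ\to0$ at the sampling instants, and by (3) also between them.

The slips lie in a fixed compact set by construction, and Lemma 2.1 bounds the tire states. ∎

**Remark 1.** Theorem 3.2 asserts convergence, not Lyapunov stability or a rate, and its switching frequency grows without bound. If $C_{{\rm e},i}<|c_i|<C_{{\rm r},i}$ on one axle, the regulated target is not the rigid-body state of any equilibrium.

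### 3.3 Sharp bounds on the gain

It remains to find how far $C_{\rm r}$ and $C_{\rm m}$ can exceed $C_{\rm e}$. Let $\bar\xi\triangleq\int_0^1\xi p\,d\xi=g(0)$ be the center of pressure, and define

$$\Phi(t)\triangleq P(t)+\frac1{\bar\xi}\int_0^tP\,d\tau,\qquad t\ge0.$$

Note that $\Phi(0)=1$, and that $\Phi(t)=1$ for $t\ge1$. The following constants depend only on the pressure:

$$\Gamma_{\rm r}\triangleq\sup_{k\ge0}\Big(k+\frac1{\bar\xi}\Big)g(k),\qquad\Gamma_{\rm m}\triangleq\sup_{T>0}\frac1T\int_0^T\Phi\,dt,\qquad\Gamma_\infty\triangleq\max\Phi.\tag{26}$$

**Lemma 3.1.** *Under Assumption 2.2, $p/P$ is nondecreasing on $[0,1)$ and $\Phi\ge1$. The function $\nu(k)\triangleq1/g(k)-k$ is nonincreasing, with $\nu(0)=1/\bar\xi$, $\nu(k)>p(0)$ for all $k\ge0$, and $\nu(k)\to p(0)$ as $k\to\infty$.*

*Proof.* Log-concavity makes $P(\xi)/p(\xi)=\int_0^\infty p(\xi+s)/p(\xi)\,ds$ nonincreasing. Hence $\Phi'=P(1/\bar\xi-p/P)$ is first nonnegative and then nonpositive. Since $\Phi(0)=\Phi(1)=1$, it follows that $\Phi\ge1$.

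Next, $\nu(k)=\int pe^{-k\xi}d\xi\big/\int Pe^{-k\xi}d\xi$ is the mean of $p/P$ for the density proportional to $Pe^{-k\xi}$. Its derivative is minus the covariance of the two nondecreasing functions $p/P$ and $\xi$, so it is nonpositive. The same quotient gives the values at zero and infinity. Finally, $p/P\ge p(0)$, and equality cannot hold identically because $P(1)=0$. ∎

**Lemma 3.2 (Random resets).** *For any signal $k\ge0$ and $t\ge1$, let*

$$H(t)\triangleq\int_0^1S_t(\tau)\Big(k(t-\tau)+\frac1{\bar\xi}\Big)d\tau.$$

*Then*

$$H(t)=1+\int_0^1\Phi'(\tau)e_t(\tau)\,d\tau,\qquad\min\Phi\le H\le\Gamma_\infty,\qquad\int_1^TH\,dt\le\Gamma_{\rm m}T\quad(T\ge1).\tag{27}$$

*Proof.* Integration by parts gives

$$\int_0^1S_t(\tau)k(t-\tau)\,d\tau=1-\int_0^1pe_t\,d\tau,\tag{28}$$

which proves the identity in (27).

Take a Poisson process on $[0,\infty)$ with intensity $k$, and add a point at $0$. Let $\alpha_t$ be the time elapsed since the last point. For $\tau<1\le t$, the probability that $\alpha_t>\tau$ is $e_t(\tau)$. The identity therefore says that

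$$H(t)=\mathbb E\,\Phi(\alpha_t),$$

and the pointwise bounds follow.

Almost surely, the points cut $[0,T]$ into finitely many intervals, of lengths $T_j$. Then

$$\int_0^T\Phi(\alpha_t)\,dt=\sum_j\int_0^{T_j}\Phi\,dt\le\Gamma_{\rm m}\sum_jT_j=\Gamma_{\rm m}T.$$

Taking expectations and using $\Phi\ge0$ gives the last inequality. ∎

Theorem 3.3 is the main quantitative result.

**Theorem 3.3 (Largest possible gain).** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) For every friction law,*

$$C_{\rm r}\le\Gamma_{\rm r}C_{\rm e},\qquad C_{\rm m}\le(\phi\Gamma_{\rm m}+\psi\Gamma_\infty)\,C_{\rm e}.\tag{29}$$

*(ii) Let $\varepsilon=0$, and fix $p$, $\psi$, $\rho$ and $\eta>0$. There is a friction law satisfying Assumption 2.1 for which*

$$C_{\rm e}=1,\qquad C_{\rm r}\ge\Gamma_{\rm r}-\eta,\qquad C_{\rm m}\ge\phi\Gamma_{\rm m}+\psi-\eta.\tag{30}$$

*This law is nonincreasing in $|v|$, the function $|v|/\mu(v)$ is globally Lipschitz, and the steady-state characteristic is nondecreasing.*

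*(iii) If $p$ is also nonincreasing, then*

$$\Gamma_{\rm r}\le\gamma_*\triangleq\max_{x>0}\frac{(x+2)(x-1+e^{-x})}{x^2}=1.139\ldots,\qquad\Gamma_{\rm m}\le\frac{19}{16},\qquad\Gamma_\infty\le\frac54,\tag{31}$$

*with equality for the uniform pressure.*

*Proof.* (i) By the definition of $C_{\rm e}$ and Lemma 3.1, every point of $\mathcal G$ satisfies

$$u\le C_{\rm e}/g(k)\le C_{\rm e}\,(k+1/\bar\xi).$$

The outer inequality defines a half-plane, so it also holds on $\mathcal C$. This proves the bound on $C_{\rm r}$.

The same inequality gives $F_0\le C_{\rm e}H$ for every input. By (9) and (27), $\limsup F\le\Gamma_\infty C_{\rm e}$. Use this to bound the last term of (8), and average in time using (27). The result is the bound on $C_{\rm m}$.

(ii) *The friction law.* Let $h\triangleq1/g$. This function is smooth with $h'>0$. Moreover $h'\to1$, because $g(k)\sim1/k$ and $-g'(k)\sim1/k^2$. For $k_0>0$, define

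$$\kappa(u)\triangleq\begin{cases}k_0|u|/h(k_0),&|u|\le h(k_0),\\h^{-1}(|u|),&|u|\ge h(k_0),\end{cases}\qquad\mu(v)\triangleq\frac{\rho|v|}{\kappa(\rho v)},\tag{32}$$

with $\mu(0)=h(k_0)/k_0$. Then $\mathcal G$ is the graph of the globally Lipschitz function $\kappa$.

Since $kg(k)$ increases to $1$, $\mu$ is nonincreasing in $|v|$ and tends to $1$. The steady force $ug(\kappa(u))$ increases to $1$ on $[0,h(k_0)]$ and equals $1$ thereafter. Thus $C_{\rm e}=1$.

*The regulation capacity.* Fix $\beta\in(0,1)$. For all small $k_0$ and large $k_1$, the two points $(h(k_0),k_0)$ and $(h(k_1),k_1)$ of $\mathcal G$ satisfy

$$u\ge\beta\,(k+1/\bar\xi).\tag{33}$$

So does the segment joining them. Hence $C_{\rm r}\ge\beta\sup_{k\ge k_0}(k+1/\bar\xi)g(k)$, and the right side tends to $\beta\Gamma_{\rm r}$ as $k_0\to0$.

*The mean capacity.* Apply the second point for a time $k_1^{-1/2}$, then the first point for a time $T$, and repeat periodically. By (33) and Lemmas 3.1 and 3.2, $F_0\ge\beta H\ge\beta$. Equations (8) and (9) give

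$$C_{\rm m}\ge\beta(\phi\bar H+\psi),$$

where $\bar H$ is the mean of the periodic function $H$.

Let $k_0\to0$ and $k_1\to\infty$. At a time $s\in(0,T)$ after the end of a pulse, $e_t(\tau)$ tends to $1$ for $\tau<s$ and to $0$ for $\tau>s$. By (27), $H$ tends to $\Phi(s)$. The pulses occupy a vanishing fraction of the period, so bounded convergence gives $\bar H\to T^{-1}\int_0^T\Phi\,dt$. Choosing $\beta$ close to $1$ and $T$ nearly optimal proves (30).

(iii) Put $\ell=2\bar\xi$ and $P_*(t)=\max\{1-t/\ell,0\}$. The difference $P-P_*$ has zero integral. It is convex on $[0,\ell]$, vanishes at $0$, and is nonnegative beyond $\ell$. It is therefore first nonpositive and then nonnegative, so that

$$\int_0^\infty P\omega\,dt\le\int_0^\infty P_*\omega\,dt\qquad\text{for every bounded nonincreasing }\omega.$$

Taking $\omega(t)=e^{-kt}$ and $x=k\ell$ proves the first bound in (31).

Next take $\omega(t)=(1+(T-t)/\bar\xi)\mathbf 1_{t<T}$, for which $\int P\omega\,dt=\int_0^T\Phi\,dt$. For the profile $P_*$, the function $\Phi$ equals $1+x-x^2$ with $x=\min\{t/\ell,1\}$. Its mean over $[0,x\ell]$, $x\le1$, is

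$$1+\frac x2-\frac{x^2}3=\frac{19}{16}-\frac13\Big(x-\frac34\Big)^2.$$

Over longer intervals the mean is at most $7/6$. This proves the second bound.

Finally, for $0<t<1$, monotonicity of $p$ gives

$$p(t)\int_0^tP\,d\tau\le\frac{1-P(t)^2}2,\qquad p(t)\int_t^1P\,d\tau\ge\frac{P(t)^2}2.$$

Hence $\bar\xi^{-1}\int_0^tP\,d\tau\le1-P(t)^2$, and $\Phi\le1+P-P^2\le5/4$. For the uniform pressure $P=P_*$, and all three bounds are attained. ∎

**Corollary 3.1.** *Take suprema over all exponential pressures and all friction laws satisfying Assumption 2.1, with $\varepsilon=0$. Then*

$$\sup\frac{C_{\rm r}}{C_{\rm e}}=\gamma_*\quad\text{for every }\psi\in[0,1),\qquad\qquad\sup\frac{C_{\rm m}}{C_{\rm e}}=\frac{19}{16}\quad\text{for }\psi=0.$$

*For $\psi>0$, the second supremum lies between $(19-3\psi)/16$ and $(19+\psi)/16$.*

*Proof.* Apply Theorem 3.3 and let $a\to0$, so that $p\to1$ uniformly. ∎

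**Remark 2.** For $\psi=0$ and $a>0$, the examples (32) satisfy both structural assumptions of Romano et al. (2026a). Strict dissipativity follows from $p'=-ap$, and the friction term is dissipative and globally Lipschitz. By (4), the constants in Corollary 3.1 are also the largest factors by which the admissible wind and yaw rate can exceed the range in which equilibria exist.

The extremal laws have $\mu(0)/\mu_\infty\to\infty$. A strict gain, however, needs only an arbitrarily small Stribeck effect.

**Proposition 3.1 (Stribeck friction).** *Let Assumptions 2.1 and 2.2 hold, with $p(0)>0$ and $\varepsilon=0$. Suppose that $\sup\mu>\mu_\infty$ and that $v(\mu(v)-\mu_\infty)\to0$ as $v\to\infty$. Define*

$$D(v)\triangleq v\Big(\frac1{\mu_\infty}-\frac1{\mu(v)}\Big),\qquad D_*\triangleq\max_{v\ge0}D(v)>0,\qquad v_{\rm c}\triangleq\frac{\theta\sigma LD_*}{p(0)}.$$

*If $v_x\ge v_{\rm c}$, then $C_{\rm e}=C_{\rm r}=C_{\rm m}=\mu_\infty$. If $v_x<v_{\rm c}$ is sufficiently close to $v_{\rm c}$, then $C_{\rm e}=\mu_\infty<C_{\rm r}$.*

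*Proof.* For $v\ge0$, the points of $\mathcal G$ satisfy

$$u=\mu_\infty\big(k+\rho D(v)\big),\qquad ug(k)=\mu_\infty\frac{k+\rho D(v)}{k+\nu(k)}.\tag{34}$$

If $v_x\ge v_{\rm c}$, then $\rho D_*\le p(0)$, so $u\le\mu_\infty(k+p(0))$ on $\mathcal G$. Since $p\ge p(0)P$, equation (28) gives $F_0\le\mu_\infty$. The first claim follows from (9) and (12).

Now let $p(0)<\rho D_*<2p(0)$. Where $D(v)\le D_*/2$, the steady force in (34) is at most $\mu_\infty$. The remaining velocities lie in a fixed compact set, on which $k\le k_1$ for some $k_1$ independent of $\rho$ in this range. By Lemma 3.1, $C_{\rm e}=\mu_\infty$ whenever also $\rho D_*\le\nu(k_1)$. Since $\nu(k_1)>p(0)$, this covers an interval of speeds just below $v_{\rm c}$.

Let $(u_*,k_*)\in\mathcal G$ correspond to a maximizer of $D$. Mix it with a point $(u,k)\in\mathcal G$, $u>0$, taken with weight $s/k$, and let $k\to\infty$. This shows that the closure of $\mathcal C$ contains the ray $(u_*+\mu_\infty s,\ k_*+s)$, $s\ge0$. On this ray, (34) holds with $D_*$ in place of $D(v)$. Since $\nu(k)\to p(0)<\rho D_*$, the force exceeds $\mu_\infty$ far enough along the ray. ∎

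The proposition applies to $\mu(v)=\mu_{\rm d}+(\mu_{\rm s}-\mu_{\rm d})\exp(-(|v|/v_{\rm S})^\delta)$ whenever $\mu_{\rm s}>\mu_{\rm d}>0$ and $v_{\rm S},\delta>0$.

**Remark 3.** The gain is lost when the tire is replaced by the first-order lumped model $\dot F=u-F/g(k)$, which has the same steady-state characteristic. That model satisfies $\dot F\le(C_{\rm e}-F)/g(k)$, so $\limsup F\le C_{\rm e}$ for every input.

## 4 Numerical examples

The values in this section are rounded evaluations of the formulas above. No simulation is involved.

| Pressure | $\Gamma_{\rm r}$ | $\Gamma_{\rm m}$ | $\Gamma_\infty$ |
|---|---|---|---|
| Uniform | 1.139 | 19/16 | 5/4 |
| Exponential, $a=0.1$ | 1.135 | 1.182 | 1.242 |
| Parabolic, $6\xi(1-\xi)$ | 1.205 | 1.266 | 1.348 |

*Table 1: The constants (26). The last row shows that (31) can fail when the pressure is not nonincreasing.*

The vehicle simulated by Romano et al. (2026a) has $a_i=0.1$, $\psi_i=0.08$, $\theta=1$, $\varepsilon=0$ and $\mu_i\equiv1$. Its other relevant parameters are $l_1=1.4$ m, $l_2=1$ m, $l_{\rm w}=-0.3$ m, $F_{z1}=2.66$ kN and $F_{z2}=3.72$ kN. By (12), all its capacities equal $1$. For straight running the rear axle is the limiting one, and (4) gives a critical wind of $10.5$ kN. Below this value, regulation is possible from every IC. Above it, no steering holds the course even on average.

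Now let the friction laws vary while keeping $C_{\rm e}=1$, so that equilibria still cease to exist at $10.5$ kN. The supremum of the winds at which regulation is possible becomes $11.9$ kN. For holding the course on average, the supremum lies between $12.2$ and $12.5$ kN.

A finite friction ratio already produces a visible gain. Take the uniform pressure, a rigid carcass, and the law (32) with $\mu(0)/\mu_\infty=2$, which corresponds to $k_0\approx1.594$. Then $C_{\rm e}=1$ and

$$C_{\rm r}=\max_{k\ge k_0}(k+k_0)g(k)\approx1.057.$$

For the pulsed input of Theorem 3.3 with $k_1\to\infty$, the force at time $s$ after a pulse tends to

$$P(s)e^{-k_0s}+2k_0\int_0^sP(\tau)e^{-k_0\tau}d\tau.$$

Averaging over $s\in[0,0.6]$ gives $C_{\rm m}>1.07$.

The inputs that approach $19/16$ apply one pulse for every three quarters of a contact length traveled. For $L=0.09$ m and $v_x=50$ m/s, this is one pulse every $1.35$ ms, far beyond the bandwidth of a steering actuator. The constructions thus locate the limit of the model and are not proposed as practical controllers. The upper bounds remain valid under any actuator restriction.

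## 5 Conclusions

For bounded, even friction coefficients and unrestricted all-wheel steering, the rigid-body convergence obtained by Romano et al. (2026a) extends to all initial conditions and to all demands below the convexified peak $C_{\rm r}$. It is impossible above that peak. For exponential pressures, the range gained beyond the equilibria is at most a factor $1.139\ldots$. With a rigid carcass, weakening the objective to holding the target on average raises the factor to $19/16$. Both constants are sharp.

Three questions remain open: the borderline cases $|c_i|=C_{{\rm r},i}$ and $|c_i|=C_{{\rm m},i}$, the sharp mean constant for a flexible carcass, and the exact thresholds under a prescribed steering rate limit.
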